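\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\G{\mathbb{G}}
\def\Pd{\mathcal{P}_d}
\def\eps{\epsilon}
\def\a{\alpha}
\def\g{\gamma}
\def\m{\mathfrak{M}_n}
\def\hw{\hat{w}}
\def\LL{\mathbf{L}}

\begin{document}
\title{Empirical Likelihood under true moment constraints:\\ Degeneracies and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the degeneracies of empirical likelihood require a false constraint. Ghosh and Chaudhuri showed that one biased estimating equation produces an abnormally large weight and a diverging Wilks' statistic, neither of which occurs under the null. We show that this contrast can fail with only logarithmically many equations. We impose the first $d\sim c\log n$ \emph{true} moments on $n$ i.i.d.\ Gaussian observations. For $c<1/2$, all the weights are asymptotic to $1/n$ and the chi-squared approximation holds. For $c>1$, the problem is infeasible with high probability. For $1/2<c<1$, the Wilks' statistic is $n^{g+o_P(1)}$, where $\sqrt g$ is the $c$-quantile of the semicircle law on $[-1,1]$. The largest weight is then $n^{-1+g/2+o_P(1)}$, although nearly uniform feasible weights exist. It sits at a fraction $\sqrt{1-g/2}$ of the way from the centre of the sample to its edge. We obtain these thresholds and exponents, and the spatial profile of the large weights, for every positive continuous density with $-\log\varphi(x)\sim b|x|^\a$. We also treat entropy maximisation, where $g/2$ becomes $g/3$, and find the threshold for posterior consistency in the associated scale model.
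\end{abstract}

\section{Introduction}
In this paper, we ask how far one can extend the principle that empirical likelihood degenerates only under mis-specification. Empirical likelihood \cite{owen} selects the most likely distribution on the observed data among those that satisfy given estimating equations. With a fixed number of unbiased equations of finite variance, all its weights are close to $1/n$, and its Wilks' statistic is asymptotically chi-squared.

Biased equations behave differently. Schennach \cite{schennach} pointed out that unbounded, mis-specified equations lead to large weights on a few extreme observations. Ghosh and Chaudhuri \cite{gc} made this quantitative for one equation with bias $a\neq0$. Under their tail and spacing assumptions, if the largest error has size $\m$, then an extreme observation receives weight about $|a|/\m$, and the Wilks' statistic is about $2n|a|/\m$. They contrast both effects with the null. They also prove posterior consistency for Bayesian empirical likelihood, and observe numerically that entropy maximisation degenerates less than empirical likelihood. They leave the weights under several equations open.

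We construct an example in which the equations are all true, and both a large weight and a polynomially growing Wilks' statistic appear. The data are scalar, and the equations prescribe their first $d$ moments, as in empirical likelihood tests of normality \cite{dong}. There are two thresholds for $d$, both of order $\log n$, and the second is exactly twice the first. Our main results concern the range between them. There we find the growth exponent of the Wilks' statistic, and the exponent and location of the largest weight. This does not contradict the theorems of \cite{gc}, which concern one fixed equation. It shows that their dichotomy, and their posterior consistency theorem, cannot in general be extended beyond $O(\log n)$ equations, even for Gaussian data.

Empirical likelihood with many unbiased equations has been studied in \cite{hjort,chen,peng}, and recently in \cite{shen}, which allows $d=o((n/\log n)^{2/3})$ under a uniform sub-Gaussian assumption. These works give sufficient conditions for the classical behaviour, by expanding the logarithm around uniform weights. Such an expansion handles our example below the first threshold, and is unavailable above it. Feasibility is also the question of whether i.i.d.\ nodes support a positive quadrature rule. For Gaussian data, the hypercontractive bound of \cite[Theorems 3 and 6]{hol} gives feasibility with probability at least $1/2$ when $n\ge Cd\,8^d$. Our results place the threshold at $n=e^{(1+o(1))d}$. We are not aware of earlier results on the statistic or the weights between the two thresholds.

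The Lagrange multiplier of our problem is a random polynomial, and we analyse it using weighted potential theory. The tools are due to Mhaskar and Saff \cite{ms} and Rakhmanov \cite{rakh}; see \cite{st} for an account. The representation of equilibrium measures as mixtures of arcsine laws is taken from \cite{br}. Two features are particular to our problem. The external field depends on the unknown exponent, which is determined by requiring the equilibrium measure to end exactly at the edge of the sample. Also, the weights depend on the multiplier at polynomially small scales, which potentials do not resolve. We reach these scales by testing the constraints against divisors of the multiplier.

\section{Set up and Model}
\subsection{Notations and Problem Description}
We work under the following assumptions throughout.
\begin{itemize}
\item[(A1)] (The data) $X_1,\dots,X_n$ are i.i.d.\ with a positive continuous density $\varphi$ on $\R$, and $-\log\varphi(x)\sim b|x|^\a$ as $|x|\to\infty$, for some $\a,b>0$.
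\item[(A2)] (The number of equations) $d=d_n\ge1$ and $d/\log n\to c\in[0,\infty)$.
\end{itemize}
Assumption (A1) covers the Gaussian ($\a=2$) and Laplace ($\a=1$) laws. Let
\[
\mathcal W=\Big\{w\in[0,1]^n:\ \sum_{i=1}^n w_iX_i^k=\E[X_1^k]\ \text{ for }k=0,1,\dots,d\Big\}.
\]
The optimal weights $\hw$ maximise $\prod_iw_i$ over $\mathcal W$, and the Wilks' statistic is $\LL=-2\sum_i\log n\hw_i$. If $\mathcal W$ has no strictly positive element, we put $\LL=\infty$.

We write $\ell=\log n$, $\log_nx=\ell^{-1}\log x$ and $x_+=\max(x,0)$. We rescale the data by the size of their extremes:
\[
\m=(\ell/b)^{1/\a},\qquad Y_i=X_i/\m .
\]
By (A1), the density $\varphi_n$ of $Y=Y_1$ satisfies, for large $n$,
\begin{equation}\label{eq:density}
\varphi_n(y)=n^{-|y|^\a+o(1)}\ \text{ uniformly on compact sets},\qquad
\varphi_n(y)\le n^{-|y|^\a/2}\ \text{ for }|y|\ge1.
\end{equation}
The constraints say that $\sum_iw_if(Y_i)=\E f(Y)$ for all $f$ in $\Pd$, the space of real polynomials of degree at most $d$. In $\E f(Y)$, the coefficients of $f$ are always held fixed. We abbreviate ``with probability tending to one'' to \emph{w.h.p.}

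\subsection{An Illustrative Example}
\begin{example}
Let the data be standard Gaussian and let $c=\frac34+\frac1{2\pi}\approx0.91$. The results below give the following picture, up to factors $n^{o_P(1)}$. The Wilks' statistic is $\sqrt n$, although its nominal number of degrees of freedom is less than $\log n$. The weights range from $n^{-3/2}$ to $n^{-3/4}$. The largest weight is attached to an observation with $|X_i|\sim\sqrt{1.5\log n}$, whereas the sample extends to $\sqrt{2\log n}$.
\end{example}
Informally, moments of high order depend on the part of the population beyond $\pm\m$, which the sample does not see. The weights must make up for this missing part, so a true constraint acts like a biased one.

\subsection{Preliminary Considerations}
Let $\psi(x)=x-\log(1+x)$ for $x>-1$, and $\psi(x)=\infty$ otherwise. Then
\begin{equation}\label{eq:psi}
\psi(x)\ge\tfrac14\min(x^2,|x|)\quad(x\in\R),\qquad \psi(x)\le\min(x^2,x)\quad(x\ge0).
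\end{equation}
Define
\[
\G(f)=\sum_{i=1}^nf(Y_i)-n\E f(Y),\qquad \Psi(f)=\sum_{i=1}^n\psi(f(Y_i)),\qquad \Phi(f)=\G(f)-\Psi(f).
\]
Thus $\Phi(f)=\sum_i\log(1+f(Y_i))-n\E f(Y)$ wherever it is finite, and there it is strictly concave on $\Pd$ once $n>d$. For $w\in\mathcal W$, summing the inequality $\log x\le x-1$ over $x=nw_i(1+f(Y_i))$ gives
\begin{equation}\label{eq:weak}
\LL\ge2\Phi(f)\qquad(f\in\Pd).
\end{equation}

Suppose that $\Phi$ has a maximiser $p\in\Pd$. We call it the \emph{multiplier}, and put $u_i=1/(1+p(Y_i))$. The critical point equation is
\begin{equation}\label{eq:crit}
\sum_{i=1}^n(1-u_i)f(Y_i)=\G(f)\qquad(f\in\Pd),
\end{equation}
which says that $(u_i/n)_i\in\mathcal W$. Taking $f=1+p$ gives $\E p(Y)=0$. These weights therefore attain equality in \eqref{eq:weak} with $f=p$, and so
\[
n\hw_i=u_i,\qquad \LL=2\Phi(p).
\]

\section{Main Results}
The two thresholds are $c_\a/2$ and $c_\a$, where
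\[
c_\a=\frac{2\a}{\pi}\int_0^1\frac{y^\a\,dy}{\sqrt{1-y^2}} .
\]
In particular, $c_2=1$ and $c_1=2/\pi$. For $c_\a/2<c<c_\a$, let $g\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:g}
c=\frac{c_\a}2+\frac\a\pi\int_{(1-g)^{1/\a}}^1\frac{y^\a\,dy}{\sqrt{1-y^2}} .
\end{equation}
It increases from $0$ to $1$ over this range. For $\a=2$, the substitution $x=\sqrt{1-y^2}$ turns \eqref{eq:g} into $c=\frac2\pi\int_{-1}^{\sqrt g}\sqrt{1-x^2}\,dx$, so that $\sqrt g$ is a quantile of the semicircle law. We also put
\[
\tau(y)=g-1+|y|^\a,\qquad Q(y)=\max\{\tau(y)/2,\ \tau(y)\}.
\]

\subsection{Asymptotic behaviour of the multiplier}
\begin{theorem}\label{thm:mult}
Assume (A1)--(A2) with $c_\a/2<c<c_\a$. Then the multiplier $p$ exists w.h.p. For every closed interval $J\subset[-1,1]$ of positive length,
\[
\log_n\max_J|p|=\max_JQ+o_P(1).
\]
\end{theorem}
So the multiplier is polynomially small in the centre of the sample, and reaches polynomially large values throughout the band $1-g<|y|^\a<1$.

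\subsection{Degeneracy in the Optimal Weights}
\begin{theorem}\label{thm:weights}
Assume (A1)--(A2).
\begin{itemize}
\item[(i)] If $c<c_\a/2$, there is $\eta>0$ such that $\max_i|n\hw_i-1|\le n^{-\eta}$ w.h.p.
\item[(ii)] If $c_\a/2<c<c_\a$, then
\[
\max_i n\hw_i=n^{g/2+o_P(1)},\qquad \min_in\hw_i=n^{-g+o_P(1)},
\]
and any index $i_{\max}$ of largest weight satisfies
\[
|X_{i_{\max}}|/\m=(1-g/2)^{1/\a}+o_P(1).
\]
Moreover, with $\Lambda(y)=\min\{\tau(y)_+,\,1-|y|^\a\}$, every closed interval $J\subset[-1,1]$ of positive length satisfies
\begin{equation}\label{eq:profile}
\log_n\max\{n\hw_i:Y_i\in J\}=\max_J\Lambda+o_P(1).
\end{equation}
\end{itemize}
\end{theorem}
This degeneracy is smaller than the one in \cite{gc}, since the largest weight stays below $n^{-1/2}$. It is also located away from the extreme observations. The next result shows that it is caused by the likelihood, and is not forced by the constraints.

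\begin{proposition}\label{prop:flat}
Assume (A1)--(A2) with $c<c_\a$. There is $\eta>0$ such that w.h.p.\ some $w\in\mathcal W$ satisfies $\max_i|nw_i-1|\le n^{-\eta}$.
\end{proposition}

\subsection{Wilks' Statistic under the null}
\begin{theorem}\label{thm:wilks}
Assume (A1)--(A2).
\begin{itemize}
\item[(i)] If $c<c_\a/2$, then $\sup_x|\P(\LL\le x)-\P(\chi^2_d\le x)|\to0$.
\item[(ii)] If $c_\a/2<c<c_\a$, then $\LL=n^{g+o_P(1)}$.
\item[(iii)] If $c>c_\a$, then $\mathcal W$ is empty w.h.p.
\end{itemize}
\end{theorem}
In case (ii), the chi-squared test of any fixed level rejects the true null w.h.p., and every growth exponent in $(0,1)$ occurs for some $c$. Parts (i) and (iii) show that the range in (ii) is exact. For Gaussian data, (iii) can also be deduced from the classical location of the extreme Gauss--Hermite nodes.

\section{The Bayesian perspective}
Consider a scale parameter $\theta$ with estimating functions $(x/\theta)^k-\int t^k\varphi(t)\,dt$, $k=1,\dots,d$. Its true value is $1$. Let $\Theta\subset(0,\infty)$ be a compact interval with $1$ in its interior, and let $\pi$ be a positive continuous prior density on $\Theta$. If $\LL(\theta)$ is the Wilks' statistic at $\theta$, the BayesEL posterior $\Pi^{(n)}$ has density proportional to $e^{-\LL(\theta)/2}\pi(\theta)$.

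\begin{theorem}\label{thm:bayes}
Assume (A1)--(A2) and $d\ge2$.
\begin{itemize}
\item[(i)] If $c<c_\a$, then for every $\eps>0$, w.h.p.\ the posterior is well defined and
\[
\Pi^{(n)}(|\theta-1|>\eps)\le\exp(-n/\m^4).
\]
\item[(ii)] If $c>c_\a$, there is $\theta_1<1$ such that w.h.p.\ $\LL(\theta)=\infty$ for all $\theta\ge\theta_1$. Hence the posterior is either undefined or gives no mass to a fixed neighbourhood of the truth.
\end{itemize}
\end{theorem}

\section{Degeneracies under Entropy Maximisation}
Let $\hat v$ maximise $-\sum_iv_i\log v_i$ over $\mathcal W$. The numerical comparison in \cite[Section 5]{gc} has the following exact counterpart in our model.

\begin{theorem}\label{thm:entropy}
Assume (A1)--(A2) with $c_\a/2<c<c_\a$. Then \eqref{eq:profile} holds for $\hat v$, with $\Lambda(y)$ replaced by $\min\{\tau(y)_+/2,\,1-|y|^\a\}$. Moreover $\max_in\hat v_i=n^{g/3+o_P(1)}$, and any maximising index satisfies $|X_i|/\m=(1-g/3)^{1/\a}+o_P(1)$.
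\end{theorem}

\section{Discussion}
Large weights and a large Wilks' statistic are natural diagnostics for a false model. Our example shows that, with a growing number of unbounded equations, both can be triggered by a true one. The threshold for this is half the threshold for feasibility, whatever the value of $\a$. So the existence of a solution gives no warning of the problem.

Between the thresholds, our results determine exponents only. We do not identify the factors $n^{o_P(1)}$, and we do not claim that a single weight dominates all the others, as it does in \cite{gc}. We have not studied the critical windows around $c_\a/2$ and $c_\a$. The proofs use the zeros of polynomials in one variable, and do not cover vector-valued data.

\section{Weighted polynomials and the sample}\label{sec:tools}
We begin with the tools. For $\g\in[0,1]$, put
\[
\tau_\g(y)=\g-1+|y|^\a,\qquad Q_\g=\max(\tau_\g/2,\tau_\g).
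\]
Then $\min(2Q_\g,Q_\g)=\tau_\g$, and for $\g>0$,
\begin{equation}\label{eq:gap}
Q_\g-Q_0\le\g,\quad\text{with strict inequality exactly on }(-1,1).
\end{equation}
The Mhaskar--Rakhmanov--Saff function of $Q_\g$ is
\[
m_\g(r)=\frac2\pi\int_0^r\frac{yQ_\g'(y)\,dy}{\sqrt{r^2-y^2}}
=\frac{\a r^\a}{\pi}\int_0^1\frac{y^\a\,(1+1_{\{\tau_\g(ry)>0\}})}{\sqrt{1-y^2}}\,dy .
\]
It is continuous and strictly increasing in $r$, and is $O(r^\a)$. Also, $m_\g(1)$ increases continuously and strictly from $c_\a/2$ to $c_\a$ as $\g$ goes from $0$ to $1$. Equation \eqref{eq:g} reads $m_g(1)=c$.

Let $\Gamma(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\C\setminus[-1,1]$, extended by zero to $[-1,1]$. For $s>0$, define
\[
V_{\g,s}(z)=Q_\g(0)+\int_0^s\Gamma(z/r)\,dm_\g(r).
\]
Parts (a)--(c) of the next lemma are standard \cite{st}. We include the short proofs.

\begin{lemma}\label{lem:pot}
\begin{itemize}
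\item[(a)] $V_{\g,s}(z)$ is continuous in $(s,z)$. It equals a constant plus $\int\log|z-x|\,d\mu_{\g,s}(x)$, where $\mu_{\g,s}$ is an atomless measure of mass $m_\g(s)$ and support $[-s,s]$. On $\R$ we have $V_{\g,s}\le Q_\g$, with equality exactly on $[-s,s]$.
\item[(b)] If $\deg f\le m_\g(s)\ell$ and $|f|\le Kn^{Q_\g}$ on $[-s,s]$, then $|f|\le Kn^{V_{\g,s}}$ on $\C$.
\item[(c)] Given $\eps,R>0$, for large $n$ there is a polynomial $F$ of degree at most $m_\g(s)\ell$, positive on $\R$, with $|\log_nF-V_{\g,s}|\le\eps$ on $[-R,R]$.
\item[(d)] If $v\le V_{\g,1}$ is subharmonic on $\C$ and equality holds at $1$ or at $-1$, then $v=V_{\g,1}$ on $\C\setminus[-1,1]$.
\end{itemize}
\end{lemma}

By \eqref{eq:density} and (A2), we can fix $R\ge2$ such that $n(2|y|)^d\varphi_n(y)\le y^{-2}$ for $|y|\ge R$ and large $n$. Define a norm on $\Pd$ by
\[
\|f\|=\max_{|y|\le R}|f(y)|\,n^{-Q_0(y)}.
\]
Let $N(I)$ be the number of the $Y_i$ in $I$.

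\begin{lemma}\label{lem:event}
There is a non-random sequence $\eps_n\to0$ such that the following hold w.h.p.
\begin{itemize}
\item[(E1)] $|\G(f)|\le n^{\eps_n}\|f\|$ for all $f\in\Pd$.
\item[(E2)] $\max_i|Y_i|\le1+\eps_n$.
\item[(E3)] For all intervals $I\subset[-2,2]$,
\[
|I|\,n^{1-\sup_I|y|^\a-\eps_n}-\ell^2\le N(I)\le|I|\,n^{1-\inf_I|y|^\a+\eps_n}+\ell^2 .
\]
\end{itemize}
\end{lemma}

When we argue \emph{under (E1)--(E3)}, we fix an arbitrary sequence of samples with these properties, one for each $n$, and take $n$ large. A limit that holds along every such sequence holds in probability.

\begin{lemma}\label{lem:sample}
Fix $s<1$. Under (E1)--(E3), the following holds uniformly over $f\in\Pd$, closed intervals $I\subset[-s,s]$ of length $1/\ell$, and $y\in I$. At least $n^{1-|y|^\a-o(1)}$ of the $Y_i$ lie in $I$ and satisfy $|f(Y_i)|\ge\frac12\max_I|f|$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
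(a) Continuity follows from $0\le\Gamma(z)\le\log(1+2|z|)$ and $m_\g(r)=O(r^\a)$. If $\omega_r$ is the arcsine law on $[-r,r]$, then $\Gamma(z/r)=\log(2/r)+\int\log|z-x|\,d\omega_r(x)$. So we may take $\mu_{\g,s}=\int_0^s\omega_r\,dm_\g(r)$. For $y>0$, integration by parts and Fubini's theorem give
\begin{align*}
\int_0^\infty\Gamma(y/r)\,dm_\g(r)&=\int_0^y\frac{y\,m_\g(r)\,dr}{r\sqrt{y^2-r^2}}\\
&=\frac{2y}\pi\int_0^yxQ_\g'(x)\int_x^y\frac{dr}{r\sqrt{(r^2-x^2)(y^2-r^2)}}\,dx=Q_\g(y)-Q_\g(0),
\end{align*}
since the inner integral equals $\pi/(2xy)$. Hence $Q_\g(y)-V_{\g,s}(y)=\int_s^\infty\Gamma(y/r)\,dm_\g(r)$ on $\R$. This vanishes for $|y|\le s$ and is positive otherwise.

(b) The function $\log|f|-\ell V_{\g,s}$ is subharmonic off $[-s,s]$ and bounded above at infinity. Apply the maximum principle.

(c) Let $k=\lfloor m_\g(s)\ell/2\rfloor$, and let $x_1,\dots,x_k$ be the $k$-quantiles of $\mu_{\g,s}$, so that $\frac2\ell\sum_j\delta_{x_j}\to\mu_{\g,s}$ weakly. With $C$ the constant in (a) and $h>0$, put $F(y)=n^C\prod_j((y-x_j)^2+h^2)$. Then $\log_nF(y)\to V_{\g,s}(y+ih)$ uniformly on $[-R,R]$. It suffices to fix $h$ small.

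(d) Write $V=V_{\g,1}$, and suppose by symmetry that $v(1)=V(1)$. The function $V-v$ is non-negative and superharmonic on $\C\setminus[-1,1]$. If it is not identically zero there, it is at least some $\kappa>0$ on the ellipse $\{\Gamma=1\}$. The minimum principle then gives $V-v\ge\kappa\Gamma$ inside the ellipse.

Now average over the circle $|z-1|=h$, with $h\downarrow0$. The mean of $\Gamma$ is at least a constant multiple of $\sqrt h$. On the disc $|z-1|\le h$, the function $\Gamma(z/r)$ is harmonic if $r<1-h$, and is $O(\sqrt h)$ if $1-h\le r\le1$. So the mean of $V$ is at most
\[
V(1)+O(\sqrt h)\,\big(m_\g(1)-m_\g(1-h)\big)=V(1)+o(\sqrt h).
\]
The mean of $v$ is therefore less than $v(1)$ for small $h$, contradicting subharmonicity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
Let $f$ be a non-random measurable function with $|f|\le n^{Q_0}$ on $[-R,R]$. By \eqref{eq:density},
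\begin{equation}\label{eq:mean}
\E\big|\G(f1_{[-R,R]})\big|\le\Big(n\int_{|y|\le1}f^2\varphi_n\Big)^{1/2}+2n\int_{1<|y|\le R}|f|\varphi_n\le n^{o(1)},
\end{equation}
uniformly in $f$. If $f\in\Pd$ and $\|f\|\le1$, then $|f|\le1$ on $[-1,1]$. Chebyshev's bound gives $|f(y)|\le(2|y|)^d$ for $|y|\ge1$, so $\E|\G(f)|\le n^{o(1)}$ by the choice of $R$. By Auerbach's lemma, $\Pd$ has a basis $e_0,\dots,e_d$ of unit vectors in which all coordinates of any $f$ are at most $\|f\|$ in modulus. Thus $|\G(f)|\le\|f\|\sum_j|\G(e_j)|$, and the sum has mean at most $n^{o(1)}$. This proves (E1).

Property (E2) follows from \eqref{eq:density} and a union bound.

For (E3), split $\R$ into $n$ intervals of probability $1/n$. By Bernstein's inequality, w.h.p.\ each of the at most $n^2$ unions $I$ of consecutive intervals satisfies $|N(I)-n\P(Y\in I)|\le\frac12n\P(Y\in I)+\frac12\ell^2$. Any interval lies between two such unions, possibly empty, whose probabilities differ by at most $2/n$. Now use \eqref{eq:density}.
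\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Markov's polynomial inequality gives $\max_I|f'|\le2d^2\ell\max_I|f|$. Hence $|f|\ge\frac12\max_I|f|$ on a subinterval of length $1/(4d^2\ell)=n^{-o(1)}$. Apply (E3) to it.
\end{proof}

\section{Asymptotics of the Wilks' statistic}\label{sec:wilks}
In this section we prove Theorem \ref{thm:wilks}, Theorem \ref{thm:weights}(i) and Proposition \ref{prop:flat}. They rest on two complementary bounds, whose proofs close the section.

\begin{proposition}\label{prop:upper}
Let $\g\in(0,1]$ and $m_\g(1)>c$. There is $\eta>0$ such that, under (E1)--(E3), every $f\in\Pd$ with $\sum_i\min(f(Y_i)^2,|f(Y_i)|)\le4n^\g$ satisfies
\[
|f|\le n^{Q_\g+o(1)}\ \text{ on }\R,\qquad|\G(f)|\le n^{\g-\eta}.
\]
Moreover the multiplier $p$ exists, it is one of these polynomials, and $\Phi(p)\le n^\g$.
\end{proposition}

\begin{proposition}\label{prop:lower}
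Let $\g\in(0,1]$ and $m_\g(1)<c$. There are $s_1>1$ and non-random $f=f_n\in\Pd$, non-negative on $[-s_1,s_1]$, such that $\Phi(f)\ge n^\g$ w.h.p. If $\g=1$, then also $\E f(Y)<0$ for large $n$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:wilks}(ii) and (iii)]
For (ii), apply Proposition \ref{prop:upper} with $\g\downarrow g$ and Proposition \ref{prop:lower} with $\g\uparrow g$. For (iii), take $\g=1$ in Proposition \ref{prop:lower}. Under (E2), all the values $f(Y_i)$ are non-negative, so no average of them equals $\E f(Y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Proposition \ref{prop:upper} with $\g=1$, and homogeneity, give $|\G(f)|\le n^{-\eta}\sum_i|f(Y_i)|$ on $\Pd$. By the Hahn--Banach theorem, $\G(f)=\sum_ia_if(Y_i)$ on $\Pd$ for some $a_i$ with $|a_i|\le n^{-\eta}$. Take $w_i=(1-a_i)/n$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:weights}(i) and \ref{thm:wilks}(i)]
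Let $H=(H_1,\dots,H_d)$ be the orthonormal polynomials of degrees $1,\dots,d$ for the law of $Y$. The polynomial $|H|^2$ has degree $2d$ and mean $d$. Markov's polynomial inequality on intervals of length $1/\ell$, together with \eqref{eq:density}, gives $|H|^2\le n^{Q_1+o(1)}$ on $[-1,1]$.

Since $2c<m_1(1)$, there is $s<1$ with $m_1(s)>2c$. By Lemma \ref{lem:pot}(b), $|H|^2\le n^{V_{1,s}+o(1)}$ on $\R$. The function $V_{1,s}$ increases with $|y|$, grows logarithmically, and is less than $|y|^\a$ for $|y|>s$. So there are $s'>1$ and $\eta>0$ such that, for large $n$,
\[
\max_{|y|\le s'}|H(y)|^2\le n^{1-\eta},\qquad\E\big[|H(Y)|^21_{\{|Y|>s'\}}\big]\le n^{-\eta},\qquad n\P(|Y|>s')\le n^{-\eta}.
\]
Put $Z_i=H(Y_i)1_{\{|Y_i|\le s'\}}$. W.h.p.\ $Z_i=H(Y_i)$ for all $i$. The three bounds give
\[
\sqrt n\,|\E Z_1|\le n^{-\eta},\quad\|\E Z_1Z_1^\top-I\|_{\rm op}\le n^{-\eta},\quad\frac{\E|Z_1|^3}{\sqrt n}\le dn^{-\eta/2},\quad\frac{\E|Z_1|^4}n\le dn^{-\eta}.
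\]
In particular, $n^{-1}\sum_iZ_iZ_i^\top=I+O_P(\sqrt d\,n^{-\eta/2})$ in operator norm.

Let $T=n^{-1/2}\sum_iH(Y_i)$, so that $|T|=O_P(\sqrt\ell)$. For $f=\lambda^\top H/\sqrt n$ with $|\lambda|\le\ell$, w.h.p.\ we have $\max_i|f(Y_i)|\le\ell n^{-\eta/2}$. Uniformly in such $\lambda$, it follows that
\[
\Phi(f)=\lambda^\top T-\tfrac12|\lambda|^2+o_P(1).
\]
This is w.h.p.\ negative on $|\lambda|=\ell$. The multiplier exists by Proposition \ref{prop:upper} and has mean zero. By concavity, it corresponds to some $|\lambda|<\ell$. This proves Theorem \ref{thm:weights}(i), and shows that $\LL=|T|^2+o_P(1)$.

Finally, $|T|^2=|W|^2+o_P(1)$, where $W$ is the centred and standardised sum of the $Z_i$. Bentkus' theorem \cite{bentkus} bounds the error of the normal approximation to $W$ on convex sets by $Cd^{1/4}\beta/\sqrt n$, where $\beta$ is the third absolute moment of a standardised summand. Here this bound is $O(d^{5/4}n^{-\eta/2})$. The distribution functions of $\chi^2_d$, $d\ge1$, are uniformly equicontinuous, so Theorem \ref{thm:wilks}(i) follows.
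\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Choose $s<1$ with $m_\g(s)>c$. For $|y|\le s$, Lemma \ref{lem:sample} and the hypothesis give
\[
n^{1-|y|^\a}\min(f(y)^2,|f(y)|)\le n^{\g+o(1)}.
\]
That is, $|f|\le n^{Q_\g+o(1)}$ on $[-s,s]$. By Lemma \ref{lem:pot}, $|f|\le n^{V_{\g,s}+o(1)}\le n^{Q_\g+o(1)}$ on $\R$. The continuous function $V_{\g,s}-Q_0$ is strictly less than $\g$ everywhere. For $|y|<1$ this follows from \eqref{eq:gap}, and for $|y|\ge1$ from $V_{\g,s}<Q_\g$. Hence $\|f\|\le n^{\g-2\eta}$ for some fixed $\eta>0$, and (E1) gives the bound on $\G(f)$.

By \eqref{eq:psi}, this applies to every $f$ in the compact set $\{\Psi\le n^\g\}$. So $\Phi(f)<0=\Phi(0)$ whenever $\Psi(f)=n^\g$, and by concavity also whenever $\Psi(f)>n^\g$. Thus $\Phi$ attains its maximum in that compact set, and $\Phi(p)\le\G(p)\le n^\g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
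Choose $1<s_1<s_2<s_3<2$ with $3\kappa:=c-m_\g(s_3)>0$. Let $k=\lfloor\kappa\ell\rfloor$ and $\eps=\kappa\Gamma(s_2/s_1)/2$. Lemma \ref{lem:pot}(c) provides a positive polynomial $F$ of degree at most $m_\g(s_3)\ell$, with $|\log_nF-Q_\g|\le\eps$ on $[-s_3,s_3]$. With $T_k$ the Chebyshev polynomial, put
\[
f(y)=(s_1^2-y^2)\,T_k(y/s_1)^2F(y).
\]
This lies in $\Pd$ for large $n$, and is non-positive outside $[-s_1,s_1]$. On $[s_2,s_3]$ we have $T_k(y/s_1)^2\ge n^{4\eps-o(1)}$ and $Q_\g=\tau_\g$. Therefore
\begin{equation}\label{eq:tail}
-n\E\big[f(Y)1_{\{|Y|>s_1\}}\big]\ge n^{\g+3\eps-o(1)}.
\end{equation}

The truncation $\tilde f=f1_{[-s_1,s_1]}$ satisfies $0\le\tilde f\le4n^{Q_\g+\eps}$. By \eqref{eq:gap} and \eqref{eq:mean}, $\E|\G(\tilde f)|\le n^{\g+\eps+o(1)}$. By \eqref{eq:psi}, $\psi(\tilde f)\le16n^{\tau_\g+2\eps}1_{[-s_1,s_1]}$, so $\E\Psi(\tilde f)\le n^{\g+2\eps+o(1)}$. Under (E2), $\Phi(f)$ is the sum of $\G(\tilde f)-\Psi(\tilde f)$ and the left side of \eqref{eq:tail}. Hence $\Phi(f)\ge n^\g$ w.h.p.

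If $\g=1$, then $Q_1(y)=|y|^\a$ and $n\E\tilde f(Y)\le n^{1+\eps+o(1)}$. Together with \eqref{eq:tail}, this gives $\E f(Y)<0$.
\end{proof}

\section{The order of the multiplier}\label{sec:mult}
In this section and the next two, $c_\a/2<c<c_\a$. We write $V=V_{g,1}$ and $\mu=\mu_{g,1}$, and note that $\tau=\tau_g$ and $Q=Q_g$. By Proposition \ref{prop:lower}, after enlarging $\eps_n$, w.h.p.\ we also have
\begin{itemize}
\item[(E4)] $\Phi(p)\ge n^{g-\eps_n}$.
\end{itemize}
We argue under (E1)--(E4) from now on. Letting $\g\downarrow g$ in Proposition \ref{prop:upper} gives
\begin{equation}\label{eq:env}
|p|\le n^{Q+o(1)}\quad\text{uniformly on }\R.
\end{equation}

\begin{proposition}\label{prop:zeros}
We have $\log_n|p|\le V+o(1)$ uniformly on compact subsets of $\C$, and $\log_n|p|\to V$ in $L^1_{\rm loc}(\C)$. The counting measure of the zeros of $p$, divided by $\ell$, converges vaguely to $\mu$.
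\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
The upper bound is \eqref{eq:env}. Let $\Gamma_J$ be the Green function of $\C\setminus J$. The maximum principle gives $|p(z)|\le e^{d\Gamma_J(z)}\max_J|p|$. By Proposition \ref{prop:zeros},
\[
V(z)\le c\,\Gamma_J(z)+\liminf_n\log_n\max_J|p|
\]
for almost every $z$, and hence for all $z$ by continuity. On $J$ we have $\Gamma_J=0$ and $V=Q$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zeros}]
For $s>1$ we have $m_g(s)>c$. So \eqref{eq:env} and Lemma \ref{lem:pot}(b) give $\log_n|p|\le V_{g,s}+o(1)$ on $\C$. Letting $s\downarrow1$ proves the first claim.

Put $v_n=\log_n|p|$. Since $\G(p)\ge\Phi(p)$, (E1) and (E4) give $\|p\|\ge n^{g-o(1)}$. So there are $y_n\in[-R,R]$ with $v_n(y_n)\ge g+Q_0(y_n)-o(1)$.

We use the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{hormander}. It states that a sequence which is locally uniformly bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v$. Along this subsequence, $\limsup\max_Kv_n\le\max_Kv$ for every compact $K$.

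Thus any subsequence has a further subsequence along which $v_n\to v$ and $y_n\to y_*$. We have $v\le V$, and $v(y_*)\ge g+Q_0(y_*)$ by upper semicontinuity. By \eqref{eq:gap} and Lemma \ref{lem:pot}(a), $V\le g+Q_0$ on $\R$, with equality only at $\pm1$. Hence $y_*=\pm1$ and $v(y_*)=V(y_*)$. Lemma \ref{lem:pot}(d) now gives $v=V$ almost everywhere. This proves the second claim. The third follows on taking Laplacians.
\end{proof}

\section{Degeneracies in the optimal measure}\label{sec:weights}
We deduce Theorem \ref{thm:weights}(ii) from three propositions. The first says that no part of the sample receives much more than its share of the total weight. The other two bound individual weights from above and from below.

\begin{proposition}\label{prop:mass}
$\sum_iu_i\,n^{\tau(Y_i)}\le n^{g+o(1)}$.
\end{proposition}

\begin{proposition}\label{prop:wup}
If $i=i_n$ and $Y_i\to y$ along a subsequence, then $\limsup\log_nu_i\le\Lambda(y)$ along it.
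\end{proposition}

\begin{proposition}\label{prop:wlow}
If $|y_0|<1$ and $\tau(y_0)>0$, then every neighbourhood $U$ of $y_0$ satisfies $\liminf_n\log_n\max\{u_i:Y_i\in U\}\ge\Lambda(y_0)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:weights}(ii)]
Proposition \ref{prop:wup} and compactness give the upper bound in \eqref{eq:profile}. If $\max_J\Lambda>0$, the lower bound follows from Proposition \ref{prop:wlow} at interior points of $J$. If $\max_J\Lambda=0$, then $\tau<0$ on a closed subinterval of $J$ of positive length. This subinterval contains observations by (E3), and $u_i\to1$ there by \eqref{eq:env}. This proves \eqref{eq:profile}.

The function $\Lambda=\min(\tau_+,g-\tau)$ has maximum $g/2$ on $[-1,1]$, attained only where $|y|^\a=1-g/2$. With (E2) and Proposition \ref{prop:wup}, this gives the size and location of the largest weight.

Finally, \eqref{eq:env} and (E2) give $\min_iu_i\ge n^{-g-o(1)}$. Let $s<1$ with $\tau(s)>0$. By Theorem \ref{thm:mult} and Lemma \ref{lem:sample}, some $i$ has $|p(Y_i)|\ge n^{\tau(s)-o(1)}$. Since $p(Y_i)>-1$, this value is positive, and $u_i\le n^{-\tau(s)+o(1)}$. Let $s\uparrow1$.
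\end{proof}

In proving the propositions, we use the following immediate facts:
\begin{equation}\label{eq:facts}
\begin{gathered}
1-u_i\text{ has the sign of }p(Y_i),\qquad(1-u_i)_+\le\min(1,|p(Y_i)|),\\
1-u_i\ge\tfrac12\ \text{ if }p(Y_i)\ge1,\qquad p(Y_i)\ge-\ell .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:mass}]
Cover the sample by $O(\ell)$ intervals of length $1/\ell$. Then (E2) and (E3) give
\begin{equation}\label{eq:unweighted}
\sum_in^{\tau(Y_i)}\le n^{g+o(1)}.
\end{equation}
Fix $\eps>0$, and apply Lemma \ref{lem:pot}(c) with $\g=g$ and $s<1$ close to $1$. Since $m_g(s)<c$, we obtain $F\in\Pd$ with $0<F\le n^{Q+\eps}$ on $[-R,R]$ and $F(Y_i)\ge n^{Q(Y_i)-2\eps}$ for all $i$. By \eqref{eq:crit},
\[
\sum_i(u_i-1)_+F(Y_i)=\sum_i(1-u_i)_+F(Y_i)-\G(F).
\]
By (E1) and \eqref{eq:gap}, $|\G(F)|\le n^{g+\eps+o(1)}$. By \eqref{eq:env}, \eqref{eq:facts} and $\min(Q,2Q)=\tau$, the $i$th summand on the right is at most $n^{\tau(Y_i)+\eps+o(1)}$. Hence $\sum_i(u_i-1)_+n^{Q(Y_i)}\le n^{g+3\eps+o(1)}$. Since $Q\ge\tau$ and $\eps$ is arbitrary, adding \eqref{eq:unweighted} completes the proof.
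\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wup}]
Put $t=\tau(y)_+$ and $\rho=1-|y|^\a=g-\tau(y)$. By Proposition \ref{prop:mass},
\begin{equation}\label{eq:local}
\sum_{j:\,|Y_j-Y_i|\le1/\ell}u_j\le n^{\rho+o(1)}.
\end{equation}
This suffices if $t\ge\rho$. Otherwise fix $0<\eta<\rho-t$, and suppose that $u_i\ge n^{t+2\eta}$ infinitely often.

By \eqref{eq:env} and two applications of Markov's polynomial inequality, $|p''|\le n^{t+o(1)}$ within distance $1/\ell$ of $Y_i$. Let $I$ be an interval of length $n^{-t-\eta}$ with endpoint $Y_i$, on which $p'(Y_i)(x-Y_i)\le0$. By Taylor's formula,
\[
1+p\le u_i^{-1}+n^{t+o(1)}|I|^2\le n^{-t-2\eta+o(1)}\quad\text{on }I.
\]
By (E3), $I$ contains at least $n^{\rho-t-\eta-o(1)}$ observations. Each has $1+p(Y_j)>0$, and hence $u_j\ge n^{t+2\eta-o(1)}$. Their total is at least $n^{\rho+\eta-o(1)}$, contradicting \eqref{eq:local}.
\end{proof}

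\begin{proof}[Proof of Proposition \ref{prop:wlow}]
We look for a short interval on which $p$ is negative and strongly convex, and which carries a large total weight.

Put $t=\tau(y_0)>0$ and $\rho=g-t>0$, and fix $0<\eps<\min(t,\rho)/50$. Choose $0<\delta<(1-|y_0|)/10$ so small that $J=[y_0-\delta,y_0+\delta]$ lies in $U$, and
\[
|V-t|\le\eps\ \text{ on }\{|z-y_0|\le10\delta\},\qquad\mu(J)\log(1/\delta)<\eps .
\]
The last condition can be met because $\log|y_0-x|$ is $\mu$-integrable. At the real points of this disc we have $V=\tau$, so $1-|y|^\a$ is within $\eps$ of $\rho$.

Let $\kappa=\mu(J)/10>0$. By Proposition \ref{prop:zeros}, $p$ has $(10\kappa+o(1))\ell$ zeros in the disc $B=\{|z-y_0|\le\delta\}$. Call $q$ a \emph{local factor} if it is a real monic divisor of $p$ with all its zeros in $B$. On the circle $|z-y_0|=10\delta$, we then have $|q|\ge\delta^{\deg q}\ge n^{-\eps}$ and $|p|\le n^{t+2\eps}$. By the maximum principle, every local factor satisfies
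\begin{equation}\label{eq:quot}
|p/q|\le n^{t+3\eps}\quad\text{on }\{|z-y_0|\le10\delta\}.
\end{equation}

\medskip\noindent\textbf{Step 1: Testing against a quotient.}
We claim that, for large $n$, every local factor $q$ of degree $k\ge\kappa\ell$ satisfies
\begin{equation}\label{eq:key}
\sum_{i:\,q(Y_i)<0}|1-u_i|\,|f(Y_i)|\ge n^g,\qquad\text{where }f=p/q.
\end{equation}
For real $y$ with $|y-y_0|\ge10\delta$, \eqref{eq:env} and \eqref{eq:gap} give $|f|n^{-Q_0}\le n^{g+o(1)}(9\delta)^{-k}$. For the other real $y$, \eqref{eq:quot} gives $|f|n^{-Q_0}\le n^{t+\rho/2+4\eps}\le n^g$. Since $9\delta<1$, (E1) yields
\[
|\G(f)|\le n^{g+o(1)}(9\delta)^{-k}.
\]
Let $t_J=\max_J\tau$. By the proof of Theorem \ref{thm:mult} and Lemma \ref{lem:sample}, at least $n^{g-t_J-o(1)}$ observations in $J$ have $|p(Y_i)|\ge n^{t_J-o(1)}$. By \eqref{eq:facts}, they have $1-u_i\ge1/2$. As $|q|\le(2\delta)^k$ on $J$,
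\begin{equation}\label{eq:abs}
\sum_i|1-u_i|\,|f(Y_i)|\ge n^{g-o(1)}(2\delta)^{-k}.
\end{equation}
The $o(1)$ terms do not depend on $q$. Since $k\ge\kappa\ell$, the sum in \eqref{eq:abs} exceeds both $|\G(f)|$ and $n^g$ by a power of $n$. By \eqref{eq:crit}, the negative terms of $\sum_i(1-u_i)f(Y_i)$ must therefore account for at least a third of it. Since $1-u_i$ has the sign of $p(Y_i)$, a term can be negative only if $q(Y_i)<0$. This proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: Many sign changes.}
Form the local factor consisting of all non-real zeros in $B$, and all real zeros in $B$ with their multiplicities rounded down to even numbers. It is non-negative on $\R$, so \eqref{eq:key} forces its degree to be less than $\kappa\ell$. Hence $p$ changes sign at least $8\kappa\ell$ times in $J$.

Call a component of $\{y\in\R:p(y)<0\}$ a \emph{well} if it is contained in $J$. All but at most two of these sign changes are endpoints of wells. So the wells, listed from left to right as $(a_1,b_1),\dots,(a_N,b_N)$, satisfy $3\kappa\ell\le N\le d$. Put
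\[
q_j(y)=(y-a_j)(y-b_j),\qquad q_{\rm e}=\prod_{j\text{ even}}q_j,\qquad q_{\rm o}=\prod_{j\text{ odd}}q_j,\qquad f=p/q_{\rm e}.
\]
A common endpoint of two wells is a multiple zero of $p$. Therefore $q_j$, $q_{\rm e}$ and $q_{\rm e}q_{\rm o}$ are local factors.

\medskip\noindent\textbf{Step 3: A heavy well.}
Let $y$ lie in the well with even index $j$, so that $f(y)>0$. Pair every other even index $j'$ with its odd neighbour $j''$ in the direction of $j$. This pairing is injective, and $q_{j'}(y)\ge q_{j''}(y)>0$. The unpaired odd factors have values in $(0,1)$ at $y$. Hence $(q_{\rm e}/q_j)(y)\ge q_{\rm o}(y)$. Also, \eqref{eq:quot} for $q_{\rm e}q_{\rm o}$ gives $q_{\rm o}(y)\ge f(y)n^{-t-3\eps}$. Together these give
\begin{equation}\label{eq:interlace}
(p/q_j)(y)\ge f(y)^2\,n^{-t-3\eps}.
\end{equation}

The factor $q_{\rm e}$ has degree at least $\kappa\ell$. It is negative exactly on the even wells, where $u_i>1$. By \eqref{eq:key}, the sum of $u_if(Y_i)$ over the even wells is at least $n^g$. Proposition \ref{prop:mass} gives $\sum_{Y_i\in J}u_i\le n^{\rho+2\eps}$, so the terms with $f(Y_i)\le n^{t-3\eps}$ contribute at most $n^{g-\eps}$. By \eqref{eq:quot}, the values $u_i$ in the remaining terms add up to at least $\frac12n^{\rho-3\eps}$.

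There are at most $d$ wells. Using \eqref{eq:interlace}, we thus find a well $W=(a_j,b_j)$ and a point $y_1\in W$ such that, with $K=p/q_j$,
\begin{equation}\label{eq:heavy}
\sum_{Y_i\in W}u_i\ge n^{\rho-4\eps},\qquad K(y_1)\ge n^{t-9\eps}.
\end{equation}

\medskip\noindent\textbf{Step 4: The shape of this well.}
By \eqref{eq:quot} and Cauchy's estimates, $|K'|$ and $|K''|$ are at most $n^{t+4\eps}$ on $J$. With $h=n^{-14\eps}$, it follows that $K\ge\frac12n^{t-9\eps}$ on $J\cap[y_1-h,y_1+h]$.

Suppose that $|W|>h$. Then $W$ contains an interval of length $h$ containing $y_1$. By (E3), the middle half of that interval contains an observation $Y_i$. There $q_j(Y_i)\le-h^2/16$, so $p(Y_i)\le-n^{t-37\eps}/32$, contradicting \eqref{eq:facts}. Hence $|W|\le h$, and on $W$,
\[
p''=2K+2K'q_j'+K''q_j\ge n^{t-9\eps}-2n^{t-10\eps}-n^{t-24\eps}\ge A:=n^{t-10\eps}.
\]
Consequently, for any $x_0\in\R$ and $x>0$, the set $\{y\in W:x_0\le p(y)\le x_0+x\}$ consists of at most two intervals, each of length at most $\sqrt{8x/A}$. By (E3),
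\begin{equation}\label{eq:level}
\#\{i:Y_i\in W,\ x_0\le p(Y_i)\le x_0+x\}\le6n^{\rho+2\eps}\sqrt{x/A}+2\ell^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: The largest weight in the well.}
Let $u_*=\max\{u_i:Y_i\in W\}$. If $u_i>v$, then $-1<p(Y_i)<-1+1/v$. So \eqref{eq:heavy} and \eqref{eq:level} give
\[
n^{\rho-4\eps}\le\int_0^{u_*}\#\{i:Y_i\in W,\ u_i>v\}\,dv\le12n^{\rho+2\eps}\sqrt{u_*/A}+2\ell^2u_* .
\]
Therefore $u_*\ge\min(An^{-13\eps},n^{\rho-5\eps})\ge n^{\min(t,\rho)-23\eps}$ for large $n$. Since $\Lambda(y_0)=\min(t,\rho)$ and $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{The maximum entropy weights}
\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Replace $\psi$ by the strictly convex function $e^{-x}-1+x$, which also satisfies \eqref{eq:psi}. Propositions \ref{prop:upper} and \ref{prop:lower} hold for the new $\Phi$ with the same proofs, and so does all of Section \ref{sec:mult}. The new maximiser $p$ satisfies \eqref{eq:crit} with $u_i=e^{-p(Y_i)}$. The weights $u_i/n$ are thus feasible and of exponential form, so they equal $\hat v_i$ by Gibbs' inequality. Since $u_i\le n$, all of \eqref{eq:facts} holds. Section \ref{sec:weights} uses the particular form of $u_i$ to bound the large weights in only two places.

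The first is the proof of Proposition \ref{prop:wup}, after \eqref{eq:local}. Let $0<\eta<\rho-t/2$, and suppose that $u_i\ge n^{t/2+2\eta}$. Now take $I$ of length $n^{-t/2-\eta}$. Then $p\le p(Y_i)+1$ on $I$, so every observation in $I$ has $u_j\ge u_i/e$. Their total is at least $n^{\rho+\eta-o(1)}$, contradicting \eqref{eq:local}. Hence $\limsup\log_nu_i\le\min(t/2,\rho)$.

The second is Step 5. Every observation in $W$ has $-\ell\le p(Y_i)\le0$. So \eqref{eq:heavy} and \eqref{eq:level} give
\[
n^{\rho-4\eps}\le u_*\big(6n^{\rho+2\eps}\sqrt{\ell/A}+2\ell^2\big),
\]
whence $u_*\ge n^{\min(t/2,\rho)-12\eps}$.

The profile is therefore $\min(\tau_+/2,g-\tau)$. Its maximum is $g/3$, attained only where $|y|^\a=1-g/3$. We conclude as in the proof of Theorem \ref{thm:weights}(ii).
\end{proof}

\section{The Bayesian setting and the threshold for consistency}
\begin{proof}[Proof of Theorem \ref{thm:bayes}]
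Note that $\LL(\theta)$ is the statistic $\LL$ computed from the points $Y_i/\theta$, with the target moments unchanged.

(i) We first bound the numerator of the posterior. Let $h_i=X_i^2/\theta^2-\E X_1^2$ and $\lambda=\operatorname{sgn}(1-\theta)\,\m^{-3}$. By (E2), $\max_i|\lambda h_i|=o_P(1)$ uniformly on $\Theta$. Use \eqref{eq:weak} and the law of large numbers for $X_i^2$ and $X_i^4$. For some $\kappa>0$, w.h.p.\ every $\theta\in\Theta$ with $|\theta-1|>\eps$ satisfies
\[
\tfrac12\LL(\theta)\ge\sum_i\log(1+\lambda h_i)\ge\lambda\sum_ih_i-\lambda^2\sum_ih_i^2\ge\kappa n/\m^3 .
\]

We next bound the denominator, under (E1)--(E3), using $|\theta-1|\le n^{-D}$ for a large constant $D$. The points $Y_i/\theta$ satisfy (E2) and the conclusion of Lemma \ref{lem:sample} uniformly in such $\theta$. Indeed, that proof only counts points in intervals of length $n^{-o(1)}$, and each point moves by $O(n^{-D})$.

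To check (E1) for these points, let $f\in\Pd$. Chebyshev's bound and Markov's polynomial inequality give $|f'|\le d^24^d\|f\|$ on $[-2,2]$. Hence, if $D>2+c\log4$,
\[
\Big|\sum_if(Y_i/\theta)-\sum_if(Y_i)\Big|\le\|f\|
\]
for large $n$. So (E1) holds for them too, with a slightly larger $\eps_n$.

The proof of Proposition \ref{prop:upper} used only (E1) and Lemma \ref{lem:sample}. Choose $\g\in(0,1)$ with $m_\g(1)>c$. Then w.h.p.\ $\LL(\theta)\le2n^\g$ for all $|\theta-1|\le n^{-D}$. The denominator is therefore at least $2n^{-D}e^{-n^\g}\min_\Theta\pi$. Since $\m$ is a constant multiple of a power of $\log n$, the ratio of the two bounds is at most $\exp(-n/\m^4)$ for large $n$.

(ii) Take $s_1$ and $f$ from Proposition \ref{prop:lower} with $\g=1$, and fix $\theta_1\in(1/s_1,1)$. Under (E2), for every $\theta\ge\theta_1$, all the points $Y_i/\theta$ lie in $[-s_1,s_1]$, where $f\ge0$. Since $\E f(Y)<0$, no weights on these points satisfy the constraints.
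\end{proof}

\end{document}
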